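# On a short proof of duality in linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Seshan's weak, direct and converse duality theorems for a feasible linear fractional program whose denominator is positive on the nonnegative orthant. Only the converse theorem requires a bounded feasible set. The dual constraints are read as one inequality between affine functions, and the multipliers are found by one induction on the number of constraints. No auxiliary program is formed and no duality theorem is assumed. The optimal solutions of the dual are also described, and an example is worked out.

**Keywords.** Linear fractional programming; duality; affine inequalities.

## 1. Introduction

This paper simplifies the proof of the duality theorems of Seshan [9]. Sharma and Swarup [10] constructed a dual that is itself a linear fractional program, for objectives without constant terms. Seshan allowed constant terms and proved weak, direct and converse duality. His proofs pass to the parametric linear programs of Dinkelbach [4] and invoke the duality theorem of linear programming. He also noted that the converse theorem follows from the direct theorem by compactness. With this shortcut, which we keep, his proof is the simplest earlier one known to us.

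Jagannathan and Schaible [7] derived duality for generalised fractional programs from Farkas' lemma [6]. Equivalences between different duals are the subject of a paper by Jahan and Islam [8], which we have not been able to consult.

Our proof starts from the observation that Seshan's dual constraints are sign conditions on the coefficients of a single affine function. Weak duality is then immediate. Direct duality needs multipliers, and we construct them in Lemma 1.

The statement of that lemma is the classical affine form of Farkas' lemma. Its proof adapts the induction by which Bartl [1] proves the homogeneous form. Conforti, Di Summa and Zambelli [3] have a related argument in which inequalities are turned into equations; see von Stengel [11]. Our contribution is to run the induction on affine subspaces and combine it with the above reading of the dual, which removes all the intermediate theorems.

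Section 2 contains the whole proof. The later sections give consequences and examples.

## 2. The dual and the duality theorems

Let $A$ be a real $m\times n$ matrix, $b\in R^m$, $c,d\in R^n$ and $a,\beta\in R$. Put

$$p(x)=c^tx+a,\qquad q(x)=d^tx+\beta,\qquad S=\{x\in R^n : Ax\le b,\ x\ge 0\}.$$

As in [9], we suppose throughout that $S$ is nonempty and that $q(x)>0$ for all $x\ge0$. The primal problem is

(P1) Maximise $f(x)=p(x)/q(x)$ subject to $x\in S$.

Seshan's dual, in the variables $u\in R^n$ and $v\in R^m$, is

(D1) Minimise $g(u,v)=f(u)$ subject to $u\ge0$, $v\ge0$ and

$$(d^tu)\,c-(c^tu)\,d-A^tv\le ad-\beta c, \tag{1}$$

$$a\,d^tu-\beta\,c^tu+b^tv\le 0. \tag{2}$$

For $u\ge0$, consider the affine function $L_u(x)=q(u)p(x)-p(u)q(x)$. Since the denominators are positive, for $x\ge0$ we have

$$L_u(x)\le0\iff f(x)\le f(u). \tag{3}$$

Collecting the terms in $x$,

$$L_u(x)-v^t(Ax-b)=\big[q(u)c-p(u)d-A^tv\big]^tx+\big[a\,q(u)-\beta\,p(u)+b^tv\big].$$

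Constraints (1) and (2) say exactly that the two brackets are $\le0$. An affine function is $\le 0$ on the nonnegative orthant if and only if its coefficients and its constant term are $\le 0$. So a pair $u\ge0$, $v\ge0$ is feasible for (D1) if and only if

$$L_u(x)\le v^t(Ax-b)\quad\text{for all }x\ge0. \tag{4}$$

**Theorem 1 (Weak duality).** *For every $x\in S$ and every $(u,v)$ feasible for (D1), $f(x)\le g(u,v)$.*

*Proof.* The right side of (4) is $\le 0$ on $S$. Apply (3). ∎

**Lemma 1.** *Let $\ell,h_1,\dots,h_k$ be affine functions on an affine subspace $E$ of $R^n$. Suppose that $P=\{x\in E: h_1(x)\le0,\dots,h_k(x)\le0\}$ is nonempty and that $\ell\le0$ on $P$. Then there are $v_1,\dots,v_k\ge0$ such that $\ell\le\sum_i v_ih_i$ on $E$.*

*Proof.* We use induction on $k$, for all $E$ at once. For $k=0$ the conclusion is the hypothesis. For $k\ge1$, let $Q$ be the subset of $E$ defined by the first $k-1$ inequalities. If $\ell\le0$ on $Q$, use the induction hypothesis and take $v_k=0$.

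Otherwise choose $y\in Q$ with $\ell(y)>0$. Then $y\notin P$, so $h_k(y)>0$. A segment from a point of $P$ to $y$ lies in $Q$ and meets the hyperplane $H=\{x\in E:h_k(x)=0\}$ of $E$. Thus $Q\cap H$ is a nonempty subset of $P$. The induction hypothesis, applied in $H$, gives $v_1,\dots,v_{k-1}\ge0$ such that

$$r:=\ell-\sum_{i<k}v_ih_i\le0\quad\text{on }H.$$

An affine function bounded above on an affine subspace is constant there, so $r=-\delta$ on $H$ for some $\delta\ge0$. Since $y\in Q$, we have $r(y)\ge\ell(y)>0$. Hence

$$v_k:=\frac{r(y)+\delta}{h_k(y)}>0.$$

The affine function $r+\delta-v_kh_k$ vanishes on the hyperplane $H$ and at the point $y\notin H$, so it vanishes on $E$. Therefore $r\le v_kh_k$ on $E$. ∎

**Theorem 2 (Direct duality).** *If $u\ge0$ and $f(x)\le f(u)$ for all $x\in S$, then $(u,v)$ is feasible for (D1) for some $v$. In particular, for each optimal solution $\bar x$ of (P1) there is an optimal solution $(\bar x,\bar v)$ of (D1), and $f(\bar x)=g(\bar x,\bar v)$.*

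*Proof.* By (3), $L_u\le0$ on $S$. Apply Lemma 1 in $R^n$ to $\ell=L_u$ and the $m+n$ components of $Ax-b$ and $-x$. We obtain $v\ge0$ and $w\ge0$ with

$$L_u(x)\le v^t(Ax-b)-w^tx\quad\text{for all }x\in R^n.$$

This implies (4). For $u=\bar x$ the resulting feasible pair has value $f(\bar x)$, and by Theorem 1 no feasible pair has a smaller value. ∎

**Theorem 3 (Converse duality).** *Suppose that $S$ is bounded and that $(\bar u,\bar v)$ is optimal for (D1). Then (P1) has an optimal solution $\bar x$, and $f(\bar x)=g(\bar u,\bar v)$.*

*Proof* (as in [9, Note 1]). The continuous function $f$ attains its maximum on the nonempty compact set $S$, say at $\bar x$. By Theorem 2, the minimum of (D1) is $f(\bar x)$. ∎

**Note 1.** These theorems cover all three duality theorems of [9], including the extensions in its Note 2. The assumption made in [9] that $f$ is nonconstant on $S$ has not been used.

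Seshan also allows boundedness in Theorem 3 to be replaced by the condition that $y=0$ is the only solution of $Ay\le0$, $y\ge0$. This condition forces $S$ to be bounded. Indeed, if $x_j\in S$ and $\|x_j\|\to\infty$, then a limit point of $x_j/\|x_j\|$ is a nonzero solution.

**Note 2.** Written out from first principles along the usual lines, the earlier proof of direct duality has four stages:

1. Prove Farkas' lemma.
2. Deduce linear programming duality, which calls for a homogenising variable and a separate case when it vanishes.
3. Pass from (P1) to Dinkelbach's program and dualise that program.
4. Rescale the dual solution and verify (1) and (2) separately.

Dvorak and Kolmogorov [5] carry out the first two stages in a more general setting, starting from Bartl's induction. Weak duality takes a further computation in [9].

Here Lemma 1 is comparable in length to the first stage alone. The second and third stages are absent. The equivalence (4) replaces both the fourth stage and the computation for weak duality.

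## 3. Some remarks

**Remark 1.** Let $M=\sup_S f$, where $S$ may be unbounded. By Theorems 1 and 2, the vectors $u$ occurring in feasible solutions of (D1) form exactly the set

$$\{u\ge0: f(u)\ge M\}.$$

Restricting this to $u\in S$ gives the optimality test of [9, Remark 3]: a point $u\in S$ is optimal precisely when (1) and (2) hold for some $v\ge0$.

If (D1) has a feasible solution $(u,v)$, then $f$ takes the value $M$ on the segment from any point of $S$ to $u$, by continuity. Hence a feasible (D1) always attains its minimum, and that minimum is $M$. The vectors $u$ occurring in its optimal solutions are exactly the nonnegative solutions of the linear equation $p(u)=Mq(u)$.

**Remark 2.** Theorem 3 fails if boundedness is simply omitted. Take

$$f(x)=\frac{x_1+2x_2}{x_1+x_2+1},\qquad A=(0\ \ 1),\qquad b=0.$$

On $S$ we have $f(x)=x_1/(x_1+1)$, so $M=1$ and (P1) has no optimal solution. However, $u=(0,1)^t$, $v=2$ satisfies (1) and (2) and has value $1$, so it is optimal for (D1).

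**Remark 3.** Any proof of Theorem 2 must contain or quote something as strong as Farkas' lemma. To see this, take $a=0$, $b=0$, $d=0$ and $\beta=1$. If $c^tx\le0$ whenever $Ax\le0$ and $x\ge0$, then $\bar x=0$ is optimal. Theorem 2 and (1) then give $v\ge0$ with $A^tv\ge c$, which is the conclusion of Farkas' lemma. This is why Lemma 1 has been proved in full.

## 4. Numerical example

The example of [9] has

$$p(x)=3x_1+3x_2+2x_3+1,\qquad q(x)=2x_1+x_2+x_3+1,$$

with the constraints $x\ge0$ and

$$h_1(x)=2x_1+5x_2+x_3-2\le0,\qquad h_2(x)=x_1+2x_2+3x_3-3\le0.$$

*Primal problem.* We have the identity

$$27p(x)-44q(x)=7h_1(x)+h_2(x)-22x_1. \tag{5}$$

Its right side is $\le0$ on $S$ and vanishes at the feasible point $(0,3/13,11/13)^t$. So this point is optimal and $M=44/27$.

*Dual problem.* By Remark 1, the optimal vectors $u$ are the nonnegative solutions of

$$-7u_1+37u_2+10u_3=17.$$

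For each of them $L_u=\frac{q(u)}{27}(27p-44q)$. By (5), inequality (4) then holds with $v=\frac{q(u)}{27}(7,1)^t$. The three dual solutions listed in [9] are the members of this unbounded family with $u=(0,3/13,11/13)^t$, $(0,0,17/10)^t$ and $(0,17/37,0)^t$.

## 5. A note on the Charnes and Cooper dual

The transformation of Charnes and Cooper [2] leads to a linear dual of (P1), discussed in [9, §5]:

(D2) Minimise $\lambda$ subject to $A^tz+\lambda d\ge c$, $\ \lambda\beta-b^tz\ge a$, $\ z\ge0$, $\ \lambda\in R$.

The argument of Section 2 applies to it as well. Comparing coefficients, a pair $(\lambda,z)$ with $z\ge0$ is feasible if and only if

$$p(x)-\lambda q(x)\le z^t(Ax-b)\quad\text{for all }x\ge0. \tag{6}$$

Taking $x\in S$ in (6) gives $\lambda\ge M$. Conversely, if $\lambda\ge M$, then Lemma 1 with $\ell=p-\lambda q$ supplies a suitable $z$, just as in Theorem 2. Hence (D2) has minimum $M$ whenever $M$ is finite.

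Finally, dividing (4) by $q(u)$ gives (6) with $\lambda=f(u)$ and $z=v/q(u)$. Thus (D1) is (D2) with $\lambda$ written as a value of $f$ on the nonnegative orthant and the multipliers rescaled. This is the rescaling that appears in Seshan's proof of direct duality.
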